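# Parameter Propagation Learns Features: The Exact Long-Time Limit of Graph-Coupled Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard way to learn from heterogeneous domains is to train one neural network per domain and to penalize parameter differences along a graph of domains. The available analysis of this model linearizes the networks and concludes that training converges to a kernel estimator.

We determine the limit of training when no single network fits all domains. We study wide two-layer networks with analytic homogeneous neurons, in the neural tangent kernel (NTK) parametrization and at a large initialization scale. Under gradient flow the parameters diverge like $t^{1/4}$. The predictors approach the interpolants of least *graph variation seminorm*, which solve a convex feature learning problem. This holds for almost all labels, with high probability, and exactly at finite width. It uses no weight decay and no assumption that the trajectory converges. The limit can need exponentially fewer target labels than any kernel regression. We also obtain the exact divergence rate for homogeneous networks of any depth, including ReLU networks.

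## CCS CONCEPTS

• **Computing methodologies** → *Transfer learning*; *Neural networks*.

## KEYWORDS

network of networks, soft parameter sharing, implicit bias, feature learning

## 1 INTRODUCTION

Data collected from different users, products or periods rarely follow one labeling rule. Soft parameter sharing [10, 12, 13] gives every domain its own model and asks related domains to have nearby parameters. The TENON framework of Wu, He and Tong [28] organizes this idea as a network of networks. Labels are smoothed over a graph of samples inside each domain, and parameters are smoothed over a graph of domains. That work raises two questions. Does training converge when the models are neural networks? How does label information travel between domains?

Its answer [28, Theorem 4] is that wide networks converge to a closed-form estimator built from the NTK [14] at initialization. This answer has two limitations. First, it uses a uniform-in-time linearization estimate that was proved for training without a parameter penalty [19]. Second, it implies that the domains exchange information only through fixed features.

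We show that the penalty changes the outcome. To first order, the difference between two domain networks is a shared tangent feature times a parameter difference, and only the second factor is penalized. Training can therefore keep lowering the penalty by enlarging the shared features that explain the disagreement. At width $m$ this takes time of order $m$, so it disappears if the width is sent to infinity first. At finite width it decides the limit.

We make three contributions.

- **Limit:** We identify the long-time limit of graph-coupled two-layer networks as the solution set of a convex problem. We also find the exact asymptotics of the objective and of the parameter norm (Theorem 5).
- **Depth:** For networks that are homogeneous of degree $L$, we prove divergence at the rate $t^{1/(2L)}$, with no genericity condition on the labels (Theorem 6).
- **Transfer:** We separate the limit exponentially from kernel regression (Theorem 8) and describe its predictions on a domain without data (Corollary 9).

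Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the convergence results, Section 5 applies them to transfer, and Section 6 concludes. All proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Learning from Related Domains

Graph regularization [13] and convex multi-task feature learning [1] are two classical ways to couple tasks. The first keeps the kernel fixed, and the second learns it through a group-sparse or spectral penalty. For neural networks, group-sparse penalties arise from a shared hidden layer with weight decay [21, 26], and from a model of adaptive tangent features [20]. Those results describe minimizers of penalized problems. In our setting a graph penalty alone produces feature learning, through the training dynamics.

### 2.2 Convergence and Implicit Bias

With exponential-type losses, homogeneous networks approach stationary points of the margin [15, 23]. Chizat and Bach [7] obtain a globally optimal margin at infinite width, assuming that the normalized neuron distribution and the dual variables converge. The global optimality theorems of [6, 25] also assume convergence. With the squared loss, unpenalized training from a large initialization stays lazy [8], while weight decay drives it toward stationary points of the parameter norm [5, 22]. Kernel learning flows similar to our Eq. (5) appear in [3, 27], where a separation of time scales is imposed.

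We borrow the escape argument in Appendix A.3 from [6, 7]. Lemma 10 is a variant of the Sard theorem for asymptotic critical values [18]. The almost monotone quantity in Lemma 11 and the curve selection argument in Appendix A.5 are modeled on [15, 17, 23].

## 3 PROBLEM DEFINITIONS

Let $\mathcal X$ be a finite set containing all training and test inputs. Vector outputs are covered by making the output index part of the input. There are $K\ge2$ domains. Domain $k$ has $n_k\ge0$ inputs $x_i^k$, a label vector $\hat y_k$ and a network $f(\cdot;\theta_k)$. Put $n=\sum_kn_k$ and $F_k=(f(x_i^k;\theta_k))_i$.

The domain graph is connected, with symmetric weights $d_{kl}\ge0$ and degrees $M_k=\sum_ld_{kl}$. Let $A_k\succeq0$ be the normalized Laplacian of the sample graph of domain $k$. For $\lambda>0$, the objective of [28] is

$$
\lambda\sum_k|F_k-\hat y_k|_2^2+\sum_kF_k^TA_kF_k+\frac12\sum_{k,l}d_{kl}\Big|\frac{\theta_k}{\sqrt{M_k}}-\frac{\theta_l}{\sqrt{M_l}}\Big|^2. \tag{1}
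$$

Let $\mathbf L$ be the normalized Laplacian of the domain graph, and write $|\delta|_{\mathbf L}^2=\sum_{k,l}\mathbf L_{kl}\langle\delta_k,\delta_l\rangle$. The kernel of $\mathbf L$ is spanned by the positive unit vector $v$ with $v_k\propto\sqrt{M_k}$. We write $vu$ for the tuple $(v_ku)_k$.

Equip $\mathbb R^n$ with the inner product defined by $H=\bigoplus_k(\lambda I+A_k)$, and take all adjoints with respect to it. Let $y=\lambda H^{-1}\hat y$ be the labels after propagation within domains. Up to an additive constant, half of Eq. (1) equals

$$
J(\Theta)=\tfrac12|F(\Theta)-y|^2+\tfrac12|\Theta|_{\mathbf L}^2,\qquad \Theta=(\theta_1,\dots,\theta_K). \tag{2}
$$

Training is the gradient flow $\Theta'=-\nabla J(\Theta)$. We write $f_t=(f(\cdot;\theta_k(t)))_k$.

**Problem Definition 1 (Convergence).** *Given networks of finite width, find the behavior of $J(\Theta_t)$ and $|\Theta_t|$ as $t\to\infty$.*

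**Problem Definition 2 (Propagation).** *Among the predictors that fit the labels, find those that $f_t$ approaches.*

## 4 PROPOSED FRAMEWORK

This section defines the convex problem that governs training and states the convergence results.

### 4.1 The Graph Variation Seminorm

Consider two-layer networks in the NTK parametrization, started from a common random draw:

$$
f(x;\theta_k)=\frac1{\sqrt m}\sum_{j=1}^m\phi(\theta_{kj};x),\qquad \theta_{kj}(0)=v_ku_j(0),\qquad u_j(0)\overset{\rm iid}{\sim}\mathcal N(0,\alpha^2I_p).
$$

We assume the following, except in Theorem 6.

- **(A1)** Each $\phi(\cdot;x)$ is positively 2-homogeneous and real analytic on $\mathbb R^p\setminus\{0\}$. There is an orthogonal matrix $\Sigma$ with $\phi(\Sigma u;x)=-\phi(u;x)$ for all $u,x$.
- **(A2)** Within each domain, the functions $\phi(\cdot;x_i^k)$ are linearly independent.
- **(A3)** The $n$ functions $\phi(\cdot;x_i^k)$ of all domains together are linearly dependent.

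Assumption (A1) holds for $\phi(u;x)=a|u|\psi(\langle w,x\rangle/|u|)$, where $u=(a,w)$ and $\psi$ is any analytic activation, such as softplus, GELU or tanh. It also holds for linear and diagonal linear networks. Assumption (A2) says that each domain can be fitted separately. Assumption (A3) expresses heterogeneity, since one shared network then fails to fit generic labels. It holds as soon as one input occurs in two domains.

Let $\mathcal S=\operatorname{span}\{\phi(u;\cdot):u\in\mathbb R^p\}\subset\mathbb R^{\mathcal X}$. For $g\in\mathcal S^K$, define the *graph variation seminorm*

$$
\|g\|_{\rm GV}=\min\Big\{\sum_j|u_j|\,|\delta_j|_{\mathbf L}\ :\ g_k=v_k\sum_j\langle\nabla\phi(u_j;\cdot),\delta_{jk}\rangle\ \text{ for all }k\Big\}. \tag{3}
$$

The minimum is over finite families $u_j\in\mathbb R^p$, $\delta_j\in(\mathbb R^p)^K$. Euler's identity shows that it is finite, and that it vanishes on *shared* predictors $(v_k^2\bar g)_k$. It is attained because, modulo shared predictors, the terms with $|u|=1$ and $|\delta|_{\mathbf L}\le1$ form a compact set.

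The seminorm charges each tangent feature for the roughness of its coefficients on the domain graph. It adds these charges without squaring them, and so favors a few features common to all domains. Define

$$
\gamma=\min\{\|g\|_{\rm GV}: g_k(x_i^k)=y_i^k\text{ for all }k,i\}, \tag{4}
$$

and let $\mathcal G$ be the set of minimizers. By (A2), $\gamma$ is a finite seminorm of $y$, hence continuous in $y$.

### 4.2 Convergence Analysis

Put $\varepsilon=m^{-1/2}$ and $\mathbb D=\{\delta\in(\mathbb R^p)^K:\sum_kv_k\delta_k=0\}$. Decompose neuron $j$ as $(\theta_{kj})_k=vu_j+\varepsilon\delta_j$ with $\delta_j\in\mathbb D$, and let $R=\frac1m\sum_j|u_j|^2$.

Define $\Phi:(\mathbb R^p)^K\to\mathbb R^n$ by $\Phi(\vartheta)_{ki}=\phi(\vartheta_k;x_i^k)$, and let $\bar\Phi(u)=\Phi(vu)$. Let $\mathcal C$ be the span of the values of $\bar\Phi$, and let $P$ be the orthogonal projection onto $\mathcal C^\perp$. By (A3), $P\neq0$. With $\mathbf L$ inverted on $\mathbb D$, set

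$$
B(u)=P\,D\Phi(vu)|_{\mathbb D},\qquad G(u)=B(u)\mathbf L^{-1}B(u)^*,\qquad N_q(u)=\langle q,G(u)q\rangle.
$$

The *slow flow* is the following equation for a random neuron $u(s)$:

$$
\frac{du}{ds}=\tfrac12\nabla N_q(u),\qquad q=(I+\mathbb E\,G(u))^{-1}Py,\qquad u(0)\sim\mathcal N(0,\alpha^2I_p). \tag{5}
$$

Let $R^\infty=\mathbb E|u|^2$ and $J^\infty=\frac12\langle q,Py\rangle$. The number $J^\infty(0)$ is the optimal value of the linearized problem. Thus the kernel solution is the initial condition of Eq. (5).

**Lemma 3 (Slow Limit).** *For all $y$, $\alpha>0$ and $s>0$, the pair $(J,R)$ at time $t=ms$ converges in probability to $(J^\infty(s),R^\infty(s))$ as $m\to\infty$.*

**Lemma 4 (Optimality of the Slow Flow).** *For almost every $y$ there is $\alpha_0\ge0$ such that, for $\alpha>\alpha_0$, we have $R^\infty\to\infty$ and $J^\infty R^\infty\to\gamma^2/2$. If every $\phi(\cdot;x)$ is a quadratic form, one can take $\alpha_0=0$.*

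These lemmas send the width to infinity before $s$. The main theorem fixes the width and lets training run forever.

**Theorem 5 (Convergence and Optimality).** *For Lebesgue almost every $y$, we have $\gamma>0$ and the following holds for each $\alpha>\alpha_0$. With probability tending to one as $m\to\infty$, the gradient flow of width $m$ satisfies*

$$
\operatorname{dist}(f_t,\mathcal G)\to0,\qquad J(\Theta_t)\sim\frac\gamma4\sqrt{\frac mt},\qquad |\Theta_t|^2\sim2\gamma\sqrt{mt}\qquad\text{as }t\to\infty. \tag{6}
$$

Eq. (6) has no error term in $m$, and its limits do not depend on $\alpha$ or on the random draw. In particular, the parameter convergence in [28, Theorem 4] does not carry over from the linearized model to wide networks on heterogeneous data.

The divergence requires neither two layers nor smoothness. For nonsmooth networks, gradient flow means $\Theta'\in-\partial J(\Theta)$ with the Clarke subdifferential. We call a set or map *definable* if it is globally subanalytic, which includes the semialgebraic case.

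**Theorem 6 (Arbitrary Depth).** *Let each $f(x;\cdot)$ be locally Lipschitz, definable and positively homogeneous of degree $L\ge2$. Suppose that:*

1. *on the training inputs, $f$ vanishes at $\theta_0$ and is $C^1$ near $\theta_0$;*
2. *within each domain, the gradients $\nabla f(x_i^k;\theta_0)$ are linearly independent;*
3. *$\inf_\theta|F(v\theta)-y|>0$.*

*Then for all sufficiently large $\alpha$ and every gradient flow started at $\alpha v\theta_0$, there is $\kappa>0$ such that*

$$
J(\Theta_t)\,|\Theta_t|^{2L-2}\to\kappa,\qquad|\Theta_t|^{2L}\sim4L(L-1)\kappa t.
$$

This covers bias-free ReLU networks with $L$ layers. Conditions 1 and 2 are the usual hypotheses of lazy training [8].

### 4.3 Discussion

For diagonal linear networks, the limit is a group lasso of the kind used in [1], weighted by the domain graph.

**Corollary 7 (Feature Selection).** *Let $\phi((a,w);x)=\sum_{i=1}^da_iw_ix_i$, and let $\mathcal X$ span $\mathbb R^d$. Then Theorem 5 holds for every $\alpha>0$, and for $g_k(x)=v_k\langle b_k,x\rangle$,*

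$$
\|g\|_{\rm GV}=\sum_{i=1}^d\big|(b_{ki})_k\big|_{\mathbf L}.
$$

Theorem 5 has the following limitations. It gives no explicit bound on $\alpha_0$, on the width or on the training time. It covers structured labels, such as one-hot vectors or the zero labels that [28] assigns to unlabeled samples, only after an arbitrarily small random perturbation. For ReLU networks we prove the rates of Theorem 6, but not optimality.

In addition, $\mathcal G$ is invariant under adding a shared function that vanishes at the training inputs of every domain. At an input labeled in no domain, the theorem therefore controls in general only the differences $f_{t,k}/M_k-f_{t,l}/M_l$.

This last restriction is necessary. Take $\phi=a\langle w,x\rangle$ with $x\in\mathbb R^2$, and two domains whose only input is $e_1$. The weights $w_2$ never move. Given the other weights, the prediction at $e_2$ is centered Gaussian, with variance proportional to the mean of $a^2$. By Eq. (6) and the symmetry between $a$ and $w_1$, it has order $t^{1/4}$ with probability bounded away from zero.

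## 5 IMPLICATIONS FOR TRANSFER

### 5.1 Transductive Distribution Learning

We compare the limit with kernel methods when the target has few labels. The argument is the classical comparison of variation norms with linear methods [2, 4, 16]. Theorem 5 turns it into a statement about training.

Let $d$ be even and $\mathcal X=\{0,1\}^d$. Use the neuron of Section 4.1 with $\psi(z)=\cos(\pi\sqrt{d/2}\,z)$. Take two domains joined by an edge, with $A_1=A_2=0$. The source is labeled everywhere by $g_1^*$. The target is labeled at $N$ independent uniform points, with repetitions removed, by

$$
g_2^*=g_1^*+\chi_I+\xi,\qquad\chi_I(x)=(-1)^{\sum_{i\in I}x_i},\qquad|I|=d/2.
$$

The pair $(g_1^*,\xi)$ has a density and is independent of $I$ and of the sample. The perturbation $\xi$ lies in a sufficiently small neighborhood of zero. Let $\operatorname{err}(g_2)$ be the mean of $(g_2-g_2^*)^2$ over $\mathcal X$.

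**Theorem 8 (Generalization).** *Almost surely the labels satisfy Theorem 5. For an absolute constant $C$ and every $I$,*

$$
\mathbb E\max_{g\in\mathcal G}\operatorname{err}(g_2)\le Cd^{5/2}\sqrt{\log(Nd)/N}.
$$

*Every estimator that is affine in the target labels has error at least $1-(N+1)/\binom d{d/2}$ on average over $I$.*

The lower bound applies to regression with any fixed kernel, including the closed form of [28]. So the trained networks need polynomially many target labels where their linearization needs exponentially many.

### 5.2 Inductive Distribution Learning

A domain that belongs to the graph but has no data receives the harmonic extension of the other predictors.

**Corollary 9 (Domains without Data).** *If $n_k=0$, every $g\in\mathcal G$ satisfies $g_k=\sum_ld_{kl}\,g_l/M_l$.*

## 6 CONCLUSION

On heterogeneous data, parameter smoothness drives wide networks out of the kernel regime and toward a global optimum of a convex feature learning problem. Small initializations for general neurons, quantitative width bounds, and optimality for ReLU networks remain open.

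## A APPENDIX

A prime denotes $d/dt$ and a dot denotes $d/ds$, where $s=\varepsilon^2t$. The symbol $\mathbb E$ is the average over neurons, or the expectation for the slow flow, and $\|\cdot\|$ is the corresponding $L^2$ norm. Put $U=(u_j)$, $\Delta=(\delta_j)$, $E=\mathbb E|\delta|_{\mathbf L}^2$ and $\rho=y-F$. Let $\Pi$ be the orthogonal projection onto $\mathbb D$.

At width $m$ we have $F=\varepsilon^{-1}\mathbb E\,\Phi(vu+\varepsilon\delta)$ and $2J=|\rho|^2+E$. The flow reads

$$
\dot u=\varepsilon^{-1}\nabla_u\langle\rho,\Phi(vu+\varepsilon\delta)\rangle,\qquad
\delta'=\Pi D\Phi(vu+\varepsilon\delta)^*\rho-\mathbf L\delta, \tag{7}
$$

and its dissipation is $Q:=-\dot J=\|\dot U\|^2+\varepsilon^{-2}\|\Delta'\|^2$. Let $\sigma=\dot R/2=\langle U,\dot U\rangle$, so that $\sigma^2\le RQ$.

For the slow flow we set $\rho=q$ and $\delta=\mathbf L^{-1}B(u)^*q$, and we drop the superscript $\infty$ when no confusion can arise. Then $\dot u=\nabla_u\langle q,B(u)\delta\rangle$ with $\delta$ held fixed. Direct calculation gives

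$$
\mathbb EB(u)\delta=Py-q,\qquad2J=|q|^2+E,\qquad Q=\|\dot U\|^2,\qquad\sigma=E. \tag{8}
$$

By (A1), $\Phi$ and $G$ have globally Lipschitz derivatives, and the third derivatives of $\phi$ at $u$ are $O(1/|u|)$. Constants $c,C$ may change from line to line.

### A.1 Proof of Lemma 3

**The slow flow.** The right side of Eq. (5) is locally Lipschitz on $L^2$. It has linear growth because $|q|\le|y|$. So the solution is global and has the form $u(s)=X_s(u(0))$, where $X_s$ is a bi-Lipschitz homeomorphism of $\mathbb R^p$ fixing $0$.

Since $N_q\circ\Sigma=N_q$, the law of $u(s)$ is $\Sigma$-invariant. Hence $\mathbb E\bar\Phi(u(s))=0$. The law also has full support, so $\mathbb E\,D\bar\Phi D\bar\Phi^*$ is positive definite on $\mathcal C$, uniformly on any interval $[0,S]$.

Let $\tilde u_j=X_s(u_j(0))$, and write $\tilde q$ for the vector $q$ of Eq. (5). Consider the functions $|u|^2$, $\bar\Phi$, $G$ and $D\bar\Phi D\bar\Phi^*$. Let $\zeta$ be $\varepsilon$ plus the largest difference on $[0,S]$ between their averages over the $\tilde u_j$ and their expectations. The uniform law of large numbers gives $\zeta\to0$ in probability.

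The central limit theorem shows that $J(0)$ is bounded in probability. We may therefore work on the event that $J(0)\le J_0$ and $\zeta$ is small, with constants depending on $J_0$ and $S$.

**A priori bounds.** We have $\int_0^SQ\le J_0$, so $|\rho|$, $\|\Delta\|$ and $\|U\|$ are bounded. Let $\lambda_2>0$ be the spectral gap of $\mathbf L$. By Eq. (7), each neuron satisfies

$$
|\delta|'\le-\lambda_2|\delta|+C(|u|+\varepsilon|\delta|),\qquad|u'|\le C\varepsilon(|u|+\varepsilon|\delta|).
$$

For a large constant $A$ and small $\varepsilon$, the cone $|\delta|\le A|u|$ is therefore invariant. Every neuron starts in it.

Write $\rho=q+\varepsilon\beta$ with $q=P\rho$ and $\beta\in\mathcal C$. Inside the cone, Taylor expansion gives

$$
\begin{aligned}
\dot u&=D\bar\Phi(u)^*\beta+\nabla_u\langle q,B(u)\delta\rangle+O\big(\varepsilon(1+|\beta|)|u|\big),\\
\delta'&=B(u)^*q-\mathbf L\delta+O\big(\varepsilon(1+|\beta|)|u|\big),\\
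PF&=\mathbb EB(u)\delta+O(\varepsilon),\qquad\mathbb E\bar\Phi(u)=O(\varepsilon).
\end{aligned} \tag{9}
$$

**Comparison.** Let $e=\|U-\tilde U\|$, and stop when $e$ reaches a small constant. Until then $\|D\bar\Phi(u)^*\beta\|\ge c|\beta|$. Since $\varepsilon|\beta|$ is bounded, the first line of Eq. (9) gives $|\beta|\le C(1+\sqrt Q)$. The other two lines then give

$$
\|\Delta-\mathbf L^{-1}B(u)^*q\|\le C\varepsilon(1+\sqrt Q),\qquad|q-\tilde q|\le Ce+C\zeta(1+\sqrt Q). \tag{10}
$$

Thus $\dot U-\dot{\tilde U}$ equals $D\bar\Phi(u)^*\beta$ up to an $L^2$ error $Ce+C\zeta(1+\sqrt Q)$. Moreover,

$$
\big|\mathbb E\langle\beta,D\bar\Phi(u)(u-\tilde u)\rangle\big|\le|\beta|\big(|\mathbb E\bar\Phi(u)|+|\mathbb E\bar\Phi(\tilde u)|+Ce^2\big)\le C|\beta|(\zeta+e^2).
$$

It follows that $\frac d{ds}e^2\le C(1+\sqrt Q)(e^2+\zeta)$. Since $\int_0^S\sqrt Q\le\sqrt{SJ_0}$, Gronwall's inequality gives $e^2\le C\zeta$. So the stopping time is not reached, and $R\to R^\infty$ uniformly on $[0,S]$.

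Eq. (10) and $\varepsilon^2|\beta|^2\le C\varepsilon|\beta|$ give $|J-J^\infty|\le Ce+C\zeta(1+\sqrt Q)$. Hence $J\to J^\infty$ in $L^1(0,S)$. As $J$ is monotone and $J^\infty$ is continuous, convergence holds at every $s\in(0,S)$. □

### A.2 Auxiliary Lemmas

We use definable choice and cell decomposition [11]. In particular, a definable set with empty interior is null, and a definable null subset of $\mathbb R$ is finite.

We also use Pawłucki's Puiseux theorem with parameters [24], combined with analytic cell decomposition, in the following form. *Let $Y$ be a Euclidean space and let $z:Y\times(0,1)\to\mathbb R^N$ be bounded and definable. There are a closed nowhere dense definable set $Z\subset Y$ and an integer $k\ge1$ such that, for each $y\notin Z$, the map $(y',\tau)\mapsto z(y',\tau^k)$, $\tau>0$, extends analytically to a neighborhood of $(y,0)$.*

**Lemma 10 (Generic Values).** *Let $\Omega$ be bounded, open and definable. Let $(h,z)\mapsto\Psi_h(z)$ be a definable $C^1$ map from $(0,1)\times\Omega$ to $Y$. For each $y$ outside a definable null set $Z(\Psi)$, there are $C,r,\eta>0$ such that*

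$$
|\rho|\le C|D\Psi_h(z)^*\rho|,\qquad|\langle\rho,h\partial_h\Psi_h(z)\rangle|\le Ch^\eta|D\Psi_h(z)^*\rho| \tag{11}
$$

*whenever $\rho\in Y$, $h<r$ and $|\Psi_h(z)-y|<r$.*

*Proof.* Let $T_1(h,z)$ be the least norm of a right inverse of $D\Psi_h(z)$. Let $T_2(h,z)$ be the least norm of a solution $w$ of $D\Psi_h(z)w=h\partial_h\Psi_h(z)$. Each is $+\infty$ if no such object exists.

For $i=1,2$, choose definably a point $z_i(y,h)$ of the fiber $\Psi_h^{-1}(y)$ at which $\min(T_i,1/h)$ is at least half of its supremum over the fiber. Put $z_i=0$ if the fiber is empty. Apply Pawłucki's theorem to $z_1$, $z_2$ and the indicator that the fiber is nonempty.

For $y\notin Z$, the indicator is constant near $(y,0)$. If it is zero there is nothing to prove. Otherwise, differentiate $\Psi_h(z_i(y',h))=y'$ in $y'$ and in $h$. Uniformly near $(y,0)$, this gives

$$
T_1(h,z_1)\le\|\partial_{y'}z_1\|\le C,\qquad T_2(h,z_2)\le|h\partial_hz_2|\le Ch^{1/k}.
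$$

For small $h$ it follows that $T_1\le2C$ and $T_2\le2Ch^{1/k}$ on all nearby fibers. These bounds imply Eq. (11). □

**Uniformity in the width.** Fix an integer $b\ge1$. Consider configurations $(\hat U,V)$ of particles $(\hat u,V)\in\mathbb R^p\times\mathbb D$ with $\|\hat U\|<2$ and $\mathbb E|V|_{\mathbf L}^2<2b+1$. Define

$$
F_h=h^{-1}\mathbb E\,\Phi(v\hat u+hV),\qquad F_0=\mathbb EB(\hat u)V,\qquad W=\tfrac12\|\hat U\|^2\,\mathbb E|V|_{\mathbf L}^2.
$$

We apply Lemma 10 to three families: $F_h$, the pair $(F_h,W)$, and the constant family $F_0$. The last takes values in $\mathcal C^\perp$ and is restricted to configurations with all $\hat u\neq0$. Differentials are taken in $L^2$.

Eq. (11) and the constraints involve only $\Psi_h$, $h\partial_h\Psi_h$, $D\Psi_hD\Psi_h^*$ and the two norms. At fixed $h$, these are determined by the averages of a fixed finite number of 2-homogeneous functions of $(\hat u,V)$.

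By Carathéodory's theorem, such averages over any probability space are reproduced by $m_1$ particles with positive weights, for a fixed number $m_1$. Rescaling the particles makes the weights equal. Hence Lemma 10 at width $m_1$ gives Eq. (11) for every width and for the slow flow, with the same exceptional sets and constants.

Call $y$ *regular* if $Py\neq0$ and, for every $b$,

$$
y\notin Z(F_h),\qquad Py\notin Z(F_0),\qquad\Lambda_b(y):=\{\kappa:(y,\kappa)\in Z(F_h,W)\}\text{ is finite}.
$$

By Fubini's theorem, almost every $y$ is regular.

**Lemma 11 (Trapping).** *Fix $\ell\ge1$, $\eta\in(0,1]$ and $b,c,C,R_0>0$. Let $J,R\ge0$ be locally absolutely continuous on $[s_0,\infty)$. Suppose that $Q=-\dot J\ge0$ and $\sigma=\dot R/2$ satisfy $\sigma^2\le RQ$. Suppose also that, at almost all times with $R\ge R_0$ and $JR^\ell\le b$,*

$$
JR^\ell\ge c,\qquad|\sigma-2\ell J|\le CR^{-\eta}\big(\sqrt{RQ}+J\big). \tag{12}
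$$

*For each $\mu>0$ there is $R_1$, depending only on $\mu$ and the constants, with the following property. If $R(s_0)\ge R_1$ and $(JR^\ell)(s_0)\le b-\mu$, then $JR^\ell\le(JR^\ell)(s_0)+\mu$ at all later times, and $JR^\ell$ has a limit $\kappa\ge c$. Moreover,*

$$
R^{\ell+1}\sim4\ell(\ell+1)\kappa s,\qquad\int_{s_0}^\infty\big[R^{\ell-1}(RQ-\sigma^2)+R^{\ell-\eta}Q\big]ds<\infty. \tag{13}
$$

*Proof.* Consider the maximal interval starting at $s_0$ on which $R>R_0$ and $JR^\ell<b$. There $R^\ell\ge c/J(s_0)\ge(c/b)R_1^\ell$. For large $R_1$, Eq. (12) therefore gives

$$
J\le\sqrt{RQ},\qquad|\sigma-2\ell J|\le2CR^{-\eta}\sqrt{RQ}.
$$

Consequently,

$$
\frac d{ds}(JR^\ell)=-R^{\ell-1}(RQ-\sigma^2)+R^{\ell-1}\sigma(2\ell J-\sigma)\le-R^{\ell-1}(RQ-\sigma^2)+2CR^{\ell-\eta}Q.
$$

Since $R^{\ell-\eta}\le(b/J)^{1-\eta/\ell}$, the last term has integral $O(J(s_0)^{\eta/\ell})=O(R_1^{-\eta})$. For large $R_1$ this is less than $\mu/2$, so the interval is infinite. The upper bound, the convergence of $JR^\ell$ and the integral bound follow.

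Next, $Q\ge J^2/R\ge b^{-1/\ell}J^{2+1/\ell}$, so $J\to0$ and $R\to\infty$. Using $\sqrt{RQ}\le RQ/J$, we get

$$
\frac d{ds}R^{\ell+1}=4\ell(\ell+1)JR^\ell+O\big(R^{\ell+1-\eta}Q/J\big).
$$

Because $J\asymp R^{-\ell}$, the error integrates to $O(R^{\ell+1-\eta})$. This proves the growth rate. □

**Lemma 12.** *Let $y$ be regular and let $b\ge1$ be an integer. Eq. (12) holds with $\ell=1$ for the slow flow and for the flow of every width. The constants do not depend on the width or on the initialization. In the same region, $|\rho|\le C(\sqrt{RQ}+J)$.*

*Proof.* Suppose that $JR\le b$ and $R$ is large, so that $|\rho|^2+E\le2b/R$. At finite width, $PF=\mathbb EB(u)\delta+O(\varepsilon E)$. Thus $|Py|\le C\sqrt{RE}+O(R^{-1/2})$, which gives $JR\ge c$.

Put $\hat U=U/\sqrt R$, $V=\sqrt R\,\Delta$ and $h=\varepsilon/R$. Then $F=F_h(\hat U,V)$. With $\rho$ held fixed, Eq. (7) gives

$$
\nabla_{\hat U}\langle\rho,F_h\rangle=\sqrt R\,\dot U,\qquad\nabla_V\langle\rho,F_h\rangle=R^{-1/2}(\mathbf L\Delta+\Delta'). \tag{14}
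$$

Since $1/R\le J/c$, both norms are at most $C\Gamma$, where $\Gamma=\sqrt{RQ}+J$. Eq. (11) now yields $|\rho|\le C\Gamma$ and $|\langle\rho,h\partial_hF_h\rangle|\le CR^{-\eta}\Gamma$.

Differentiate the identity $F_h(a\hat U,V/a)=F_{h/a^2}(\hat U,V)$ at $a=1$ and pair it with $\rho$. By Eq. (14),

$$
\sigma-2J=-|\rho|^2+\langle\Delta,\Delta'\rangle-2\langle\rho,h\partial_hF_h\rangle.
$$

The first two terms on the right are $O(R^{-1/2}\Gamma)$. This proves Eq. (12), after decreasing $\eta$ if necessary.

For the slow flow, use $F_0(\hat U,V)=Py-q$ in the same argument. Eq. (14) holds without the term $\Delta'$, and $\sigma-2J=-|q|^2$ by Eq. (8). □

### A.3 Proof of Lemma 4

**Step 1: entering the trap.** Let $y$ be regular, and let $G_1=\mathbb EG(u)$ for a standard Gaussian $u$. We claim that $G_1$ is positive definite on $\mathcal C^\perp$.

Suppose that $q\in\mathcal C^\perp$ and $B(u)^*q=0$ for all $u$. Then $D\Phi(vu)^*q$ is orthogonal to both $\mathbb D$ and $v\mathbb R^p$, so it vanishes. Euler's identity in each domain and (A2) give $q=0$, as claimed.

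It follows that $R(0)=p\alpha^2$ and $J(0)R(0)\le\frac p2\langle Py,G_1^{-1}Py\rangle$. This bound does not depend on $\alpha$. By Lemma 12, Lemma 11 applies from $s_0=0$ once $\alpha$ is large.

If the neurons are quadratic forms, let $\alpha>0$ be arbitrary. Then $N_q(u)=u^TT_qu$, with $T_q\succeq0$ and $\operatorname{tr}T_q\ge c|q|^2$. The flow $\dot u=T_qu$ is linear and shrinks no vector, so $\mathbb Euu^T\succeq\alpha^2I$. Hence $E\ge c|q|^2$ and $Q\ge c|q|^4$.

The first bound gives $J\le C\sigma\le C\sqrt{RQ}$. Since $R\le C(1+s)$, we get $\frac d{ds}J^{-1}\ge c/(1+s)$, so $J\to0$. Eq. (8) then gives $JR\ge c$ at late times, and so $R\to\infty$. At these times,

$$
\frac d{ds}\log(JR)\le\frac{\sigma|q|^2}{JR}\le\frac{CQ}{J\sqrt R}\le\frac{CQ}{\sqrt J}.
$$

The right side is integrable. Thus $JR$ is bounded, and Lemma 11 applies from a late time.

In both cases $JR\to\kappa>0$ and Eq. (13) holds. By Eq. (8), $\mathbb EB(u)\delta\to Py$ and $\mathbb E|u||\delta|_{\mathbf L}\le\sqrt{2JR}$. Since $\gamma$ is a continuous function of $Py$, we get $2\kappa\ge\gamma^2$. It remains to prove the reverse inequality.

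**Step 2: uniqueness of the multiplier.** For $z\in\mathcal C^\perp$, call $q\in\mathcal C^\perp$ *stationary for $z$* if some probability measure $\nu$ on the unit sphere satisfies

$$
\int G(\omega)q\,d\nu=z,\qquad\tfrac12\nabla N_q(\omega)=\langle q,z\rangle\,\omega\quad\text{on }\operatorname{supp}\nu.
$$

By Carathéodory's theorem $n+1$ atoms suffice, so this relation is definable.

Consider a $C^1$ choice of $q$, of the atoms $\omega_j$ and of their weights on an open set of $z$. Put $w(z)=\langle q,z\rangle$. Euler's identity gives $w=N_q(\omega_j)$ for each $j$. Since $\nabla N_q(\omega_j)$ is normal to the sphere, $dw=2\langle dq,G(\omega_j)q\rangle$. Averaging over $\nu$ gives $dw=2\langle dq,z\rangle$. Comparing with $dw=\langle dq,z\rangle+\langle q,dz\rangle$, we find $\nabla w=2q$.

Now consider the set of $z$ with two distinct stationary vectors of equal value $\langle q,z\rangle$. If it had an interior point, definable choice and cell decomposition would give two $C^1$ choices with the same $w$ and different $q$. This is impossible, so the set is null. We assume from now on that $Py$ lies outside it.

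**Step 3: convergence of the multiplier.** Let $d\tau=ds/R^2$ and $\hat q=Rq$. Then $du/d\tau=\frac12\nabla N_{\hat q}(u)$. Eq. (13) gives $\tau\to\infty$ and

$$
\log\sqrt R\sim2\kappa\tau. \tag{15}
$$

Let $\nu_\tau$ be the law of $\omega=u/|u|$ under the weight $|u|^2/R$, and put

$$
e^2=\int\big|\tfrac12\nabla N_{\hat q}(\omega)-R\sigma\,\omega\big|^2d\nu_\tau=R^2(RQ-\sigma^2).
$$

By Eq. (13), $\int e^2d\tau<\infty$. Since $0\le R\sigma\le2JR$, Lemma 12 gives $|\hat q|\le C(1+e)$.

Take any sequence $\tau_i\to\infty$ with $e\to0$. Along it $\hat q$ is bounded, and

$$
\int G\hat q\,d\nu_\tau=Py-q\to Py,\qquad\langle\hat q,Py\rangle=2JR\to2\kappa,\qquad R\sigma=2JR-|\hat q|^2/R\to2\kappa.
$$

By weak compactness of the measures, every limit point of $\hat q(\tau_i)$ is stationary for $Py$ with value $2\kappa$. By Step 2 there is only one such vector, which we call $q^*$.

So $\hat q$ is close to $q^*$ whenever $\tau$ is large and $e$ is small. At other times we use $|\hat q|\le C(1+e)$. For every $\mu>0$ we obtain a constant $C_\mu$ such that, for all large $\tau$,

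$$
\max_{|\omega|=1}|\nabla N_{\hat q}(\omega)-\nabla N_{q^*}(\omega)|\le\mu+C_\mu e^2. \tag{16}
$$

**Step 4: escape.** Let $N^*$ be the restriction of $N_{q^*}$ to the sphere, and suppose that $\max N^*>2\kappa$. By Sard's theorem, there are $2\kappa<a_1<a_2<\max N^*$ such that $[a_1,a_2]$ contains no critical value. With $\nabla_S$ the spherical gradient, each neuron obeys

$$
\frac{d\omega}{d\tau}=\tfrac12\nabla_SN_{\hat q}(\omega),\qquad\frac{d\log|u|}{d\tau}=N_{\hat q}(\omega).
$$

On the band $a_1\le N^*\le a_2$, the norm $|\nabla_SN^*|$ is bounded below. Fix a sufficiently small $\mu<a_1-2\kappa$. At late times, Eq. (16) gives $\frac d{d\tau}N^*(\omega)\ge-C'e^2$ on this band.

Choose $\tau_0$ so large that $C'\int_{\tau_0}^\infty e^2<a_2-a_1$. A neuron with $N^*(\omega(\tau_0))>a_2$ can then never cross the band. By Eq. (16) and Euler's identity, it satisfies

$$
\log|u(\tau)|\ge\log|u(\tau_0)|+(a_1-\mu)(\tau-\tau_0)-C.
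$$

Such neurons have positive probability, because the law of $u$ has full support. This contradicts Eq. (15). Hence $N_{q^*}(u)\le2\kappa|u|^2$ for all $u$.

**Step 5: duality.** Take any representation (3) of any interpolant. Then $Py=\sum_jB(u_j)\Pi\delta_j$, so

$$
2\kappa=\langle q^*,Py\rangle\le\sum_j\sqrt{N_{q^*}(u_j)}\,|\delta_j|_{\mathbf L}\le\sqrt{2\kappa}\sum_j|u_j||\delta_j|_{\mathbf L}.
$$

Therefore $2\kappa\le\gamma^2$. □

### A.4 Proof of Theorem 5

Let $y$ be regular and satisfy Lemma 4. Since $|Py|\le C\gamma$, we have $\gamma>0$. Fix an integer $b\ge\gamma^2/2+2$. As $\Lambda_b(y)$ is finite, we can choose $\mu\in(0,1)$ with

$$
\Lambda_b(y)\cap(\gamma^2/2,\ \gamma^2/2+2\mu]=\emptyset. \tag{17}
$$

Lemmas 11 and 12 provide a threshold $R_1$ that does not depend on $m$. By Lemma 4, there is $S$ with $R^\infty(S)>R_1$ and $(J^\infty R^\infty)(S)<\gamma^2/2+\mu$.

By Lemma 3, the flow of width $m$ satisfies the same two inequalities with probability tending to one. Fix such a trajectory. Lemma 11 gives $JR\to\kappa\le\gamma^2/2+2\mu$, together with Eq. (13).

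**Lower bound on $\kappa$.** Taylor expansion gives

$$
f_{t,k}=\varepsilon^{-1}v_k^2\,\mathbb E\phi(u;\cdot)+v_k\,\mathbb E\langle\nabla\phi(u;\cdot),\delta_k\rangle+O(\varepsilon E).
$$

The first term is shared, and the remainder lies in the finite-dimensional space $\mathcal S$. Therefore

$$
\limsup_{t\to\infty}\|f_t\|_{\rm GV}\le\limsup_{t\to\infty}\sqrt{RE}\le\sqrt{2\kappa}. \tag{18}
$$

Since $F\to y$, continuity of $\gamma$ gives $\kappa\ge\gamma^2/2$.

**The value $\kappa$ lies in $\Lambda_b(y)$.** Since $R^2\sim8\kappa s$, we have $\int R^{-2}ds=\infty$. By Eq. (13), there is a sequence of times tending to infinity along which

$$
R^2(RQ-\sigma^2)\to0,\qquad R^{3-\eta}Q\to0.
$$

The second limit and Lemma 12 give $R\sigma\to2\kappa$ and $R|\rho|^2\to0$. Hence $\mathbb E|V|_{\mathbf L}^2=RE\to2\kappa$. To use the first limit, note that

$$
R^2(RQ-\sigma^2)=\|R^{3/2}\dot U-R\sigma\hat U\|^2+\varepsilon^{-2}R^3\|\Delta'\|^2.
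$$

Together with Eq. (14), it yields

$$
DF_h^*(R\rho)=(2\kappa\hat U,\ \mathbf LV)+o(1)=\nabla W+o(1).
$$

So the adjoint differential of $(F_h,W)$ sends $(R\rho,-1)$, a vector of norm at least one, to $o(1)$. Meanwhile $h\to0$ and $(F_h,W)\to(y,\kappa)$. The first inequality of Eq. (11) thus fails at $(y,\kappa)$, which means that $\kappa\in\Lambda_b(y)$.

**Conclusion.** Eq. (17) now forces $\kappa=\gamma^2/2$. Hence $R\sim2\gamma\sqrt{t/m}$ and $J\sim\gamma^2/(2R)$. Since $|\Theta|^2=mR+\|\Delta\|^2$, both rates in Eq. (6) follow.

Let $\mathcal K\subset\mathcal S^K$ be the subspace of predictors with zero seminorm and zero training outputs. The set $\mathcal G$ is invariant under translation by $\mathcal K$. By Eq. (18) and $F\to y$, the path $f_t$ is bounded modulo $\mathcal K$. Each of its limit points interpolates $y$ and has seminorm at most $\gamma$. Therefore $\operatorname{dist}(f_t,\mathcal G)\to0$. □

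### A.5 Proof of Theorem 6

We use the chain rule of [9, Theorem 5.8]. *If $J$ is locally Lipschitz and definable, and $\Theta(\cdot)$ is absolutely continuous, then at almost every time $(J\circ\Theta)'=\langle\zeta,\Theta'\rangle$ for all $\zeta\in\partial J(\Theta)$.*

We apply Lemma 11 in the time $t$, with $R=|\Theta|^2$ and $\ell=L-1$. Along the flow, $Q=|\zeta|^2$ and $\sigma=-\langle\zeta,\Theta\rangle$, where $\zeta=-\Theta'$. Write $E=|\Theta|_{\mathbf L}^2$ and $\rho=y-F$.

**Initial phase.** Consider the initial interval on which $|\Theta-\Theta_0|<1$ and $|\rho|^2>E$. For large $\alpha$, conditions 1 and 2 and homogeneity give

$$
|\nabla J|\ge c\alpha^\ell|\rho|-C\sqrt E\ge c'\alpha^\ell\sqrt J.
$$

Thus $(\sqrt J)'\le-\frac12c'\alpha^\ell|\Theta'|$. Since $J(\Theta_0)=|y|^2/2$, the path has length $O(\alpha^{-\ell})$ on this interval, and $E=O(\alpha^{-2\ell})$ there.

If the interval were infinite, the flow would converge to a zero of $J$, contrary to condition 3. So it ends with $|\rho|^2=E$. At that time $R\asymp\alpha^2$ and $JR^\ell\le b-1$, for some $b$ independent of $\alpha$.

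**Verification of Eq. (12).** Suppose that $JR^\ell\le b$ and $R$ is large, so that $\rho$ is small. Let $v\theta$ be the orthogonal projection of $\Theta$ onto the shared parameters. On the ball of radius $\sqrt R$, the map $F$ has Lipschitz constant $CR^{\ell/2}$. Condition 3 gives

$$
c\le|F(\Theta)-F(v\theta)|\le CR^{\ell/2}\sqrt E.
$$

Hence $JR^\ell\ge c'$.

For the second inequality, consider the bounded ratio

$$
\frac{|\langle\zeta,\Theta\rangle+2\ell J|}{r|\zeta|+J}\qquad\text{on the set }\ |\Theta|=r,\quad c'\le Jr^{2\ell}\le b,\quad\zeta\in\partial J(\Theta).
$$

This family of sets is definable, so we may assume that it is nonempty for all large $r$. Choose definable $\Theta(r)$ and $\zeta(r)$ attaining at least half of the supremum.

The functions $\omega=\Theta(r)/r$ and $j=J(\Theta(r))r^{2\ell}$ are bounded and definable. Their Puiseux expansions give $r|\partial_r\omega|+r|\partial_rj|=O(r^{-2\eta})$ for some $\eta\in(0,1]$. The chain rule along $\Theta(r)$ gives

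$$
\langle\zeta,\Theta\rangle+r^2\langle\zeta,\partial_r\omega\rangle=r\frac{dJ}{dr}=-2\ell J+J\frac{r\,\partial_rj}j.
$$

So the supremum is $O(r^{-2\eta})$ for almost every large $r$, and by definability for every large $r$. This is Eq. (12), with constants independent of $\alpha$. Lemma 11 with $\mu=1$ completes the proof. □

### A.6 Proof of Corollary 7

The neurons are quadratic forms, so $\alpha_0=0$. Let a superscript $(i)$ select the parameter pair $(a_i,w_i)$. In any representation (3),

$$
|(b_{ki})_k|_{\mathbf L}\le\sum_j|u_j^{(i)}|\,|\delta_j^{(i)}|_{\mathbf L}.
$$

Summing over $i$ and applying Cauchy–Schwarz gives the lower bound on $\|g\|_{\rm GV}$. Equality is attained with one term per coordinate, namely $u_i=(e_i,0)$ and $\delta_{ik}=(0,b_{ki}e_i)$. □

### A.7 Proof of Theorem 8

The functions $w\mapsto\psi(\langle w,x\rangle)$, $x\in\{0,1\}^d$, are cosines whose frequencies are distinct up to sign. They are therefore linearly independent on the unit ball. This gives (A2) and $\mathcal S=\mathbb R^{\mathcal X}$. The domains share an input, so (A3) holds. The labels have a density, so Theorem 5 applies almost surely.

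**Upper bound.** Let $\mathcal A=\{\langle\nabla\phi(\omega;\cdot),z\rangle:|\omega|=|z|=1\}$, and let $|\cdot|_{\mathcal A}$ be the norm with unit ball $\operatorname{conv}\mathcal A$. For two domains, $\|g\|_{\rm GV}=\sqrt2\,|g_2-g_1|_{\mathcal A}$.

Taking $\omega=(0,\mathbf 1_I/\sqrt{d/2})$ and $z=(1,0)$ shows that $\chi_I\in\mathcal A$. We take the neighborhood containing $\xi$ so small that $|\xi|_{\mathcal A}\le1$. Every $g\in\mathcal G$ then has $g_1=g_1^*$ and $|g_2-g_1^*|_{\mathcal A}\le2$. So $g_2-g_2^*$ lies in $4\operatorname{conv}\mathcal A$ and vanishes on the sample.

Elements of $\mathcal A$ are bounded by $Cd$ and are $Cd^2$-Lipschitz in $(\omega,z)$. A net of mesh $1/(Nd)$ and the maximal inequality for a finite class bound the Rademacher complexity of $\operatorname{conv}\mathcal A$ by $Cd^{3/2}\sqrt{\log(Nd)/N}$. The square is $Cd$-Lipschitz on the relevant range. Symmetrization and contraction give the stated bound.

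**Lower bound.** Condition on $g_1^*$, $\xi$, the sample points and any internal randomness of the estimator. Its output minus $g_1^*+\xi$ lies in a subspace of dimension at most $N+1$ that does not depend on $I$. The parities $\chi_I$ are orthonormal, so their squared projections onto this subspace sum to at most $N+1$. Averaging over $I$ gives the claim. □

### A.8 Proof of Corollary 9

Take an optimal representation (3) of $g\in\mathcal G$ with all $u_j\neq0$. Since $n_k=0$, changing $\delta_{jk}$ affects no constraint in Eq. (4). Each $\delta_{jk}$ therefore minimizes $|\delta_j|_{\mathbf L}$ given the other components, so $(\mathbf L\delta_j)_k=0$. Equivalently,

$$
v_k\delta_{jk}=\sum_ld_{kl}\,v_l\delta_{jl}/M_l.
$$

Pairing with $\nabla\phi(u_j;\cdot)$ and summing over $j$ gives the result. □
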